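\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\x}{\mathbf x}
\newcommand{\bc}{\mathbf c}
\newcommand{\wt}{\mathbf w}
\newcommand{\Wt}{\mathbf W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Price of Sleep in Gated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In a gated network only $k$ of the $N$ units are awake on each round, and training leaves the others untouched. Gated-regret bounds describe such networks one unit at a time. This paper determines what sleep costs the network as a whole. On a gated layer with $P$ weights and squared loss, an unrestricted learner has regret of order $P\log T$. The main result is that a learner that does not touch sleeping units pays a further factor between $(N/k)^{1-\epsilon}$ and $N/k$, up to constants. This holds for every $\epsilon>0$, once $k$ exceeds a constant and at least $(N/k)^\epsilon$ weights are awake. The lower bound allows each unit unlimited memory and computation, and allows awake units to exchange everything they know. The key step is to hide a real-valued locally decodable code in the weights, so that disjoint teams of units must learn the same fact separately. We also obtain: (i) the minimax regret at short horizons, where backpropagation is nearly optimal; (ii) an upper bound of order $(N/k)^{1-1/k}$ on the factor, valid for networks of any depth; and (iii) a lower bound of order $N^{0.27}$ when only two units are awake.
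\end{abstract}}
\maketitle

\section{Introduction}

Large models save computation by using a small part of themselves on each input. Rectifiers switch units off, routers select a few experts \cite{shazeer}, and sparse features select a few rows of a table. The saving extends to training provided the optimizer also leaves the unused parts alone.

Balduzzi formalized this situation as a \emph{gated game} \cite{balduzzi}. Units are players, and a player that is inactive on a round neither incurs loss nor updates. The aim was to turn guarantees for individual players into guarantees for the network. In particular, the algorithm \texttt{NProp} of that paper runs Online Newton Step \cite{hazan} in each unit, and gives a unit with $d$ weights cumulative gated-regret $O(d\log T)$.

Summing over $N$ units suggests a regret of $O(P\log T)$ for the network, where $P=Nd$. This is what a centralized learner achieves. We show that \textbf{\emph{no algorithm that lets inactive units sleep can achieve it}}, even when the loss is jointly convex in all the weights. In the worst case, waking a fraction $k/N$ of the units multiplies the optimal regret by essentially $N/k$.

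\subsection{Open Questions on Learning with Gates}

Three questions arise from \cite{balduzzi}.

\begin{enumerate}[Q1.]
\item \textbf{Do local guarantees add up?}

Gated-regret compares a unit with its own best weights while the other units are held to what they played. Veness \emph{et al} point out that this does not control the quality of the network \cite{veness}. The natural benchmark is the best \emph{joint} choice of weights under the same gates.

\item \textbf{Can second-order methods exploit inactivity?}

Balduzzi proposes inactivity as a way to improve \texttt{NProp}. Luo \emph{et al} give sketched Newton methods whose updates touch only the active coordinates and a small shared state \cite{luo}. Their regret bound is logarithmic when the data are close to low rank.

\item \textbf{What does conditional computation cost?}

A theory of conditional computation is posed as an open problem in \cite{balduzzi}. A basic part of that problem is whether the computation saved on each round must be repaid in additional rounds.
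\end{enumerate}

\subsection{Outline}

\subsubsection{Why sleep is not free}
Suppose that awake units tell each other everything they know. If two rounds share a unit, the later round is then informed about the earlier one. Rounds that are ignorant of each other involve \emph{disjoint weights}, so it seems that no effort can be duplicated. For gradient descent this is correct, since updates to disjoint weights do not interact.

It is wrong for optimal learning, because past data tie weights together. If the target weights are a codeword of a locally decodable code, then about $N/k$ disjoint teams can each compute the same message symbol from their own weights. The environment wakes these teams one after another, and each pays to learn the symbol. By the time they can compare notes, the environment has moved to another symbol and another partition into teams. If the code has nearly $P$ symbols, the total cost is nearly $PN/k$.

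\subsubsection{Summary of contribution}
Write $\Gamma=N/k$.
\begin{enumerate}[C1.]
\item \textbf{Theorem~\ref{thm:main}: a sleeping layer with $P$ weights has the minimax regret of an unrestricted layer with $\Gamma P$ weights, up to a factor $O_\epsilon(\Gamma^\epsilon)$.}

Two simple algorithms are therefore nearly optimal. At short horizons it is backpropagation. At long horizons it is the scheme in which every unit learns the entire layer from its own rounds.

\item \textbf{Theorem~\ref{thm:deep}: a local-to-global guarantee for every gated network.}

With no assumption on depth or convexity, sleep multiplies the usual counting bound on regret by at most $O(\Gamma^{1-1/k})$. Passing on second-hand information thus gives a polynomial gain when $k$ is fixed. A polynomial price remains even for $k=2$ (corollary~\ref{cor:price}).

\item \textbf{A real locally decodable code with a constant number of queries and nearly linear length.}

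The code in proposition~\ref{prop:code} has vector-valued symbols. Its rate and its conditioning both lose only an arbitrarily small power of the length.
\end{enumerate}

\subsubsection{Caveat}
The gates are chosen by the environment, and there is one example per round. The hard sequences are fixed in advance but are not i.i.d. For a fixed $k$ we do not determine the exact exponent of $\Gamma$. The learner in theorem~\ref{thm:deep} comes from a minimax argument and is not claimed to be efficient.

\subsection{Related work}

Logarithmic regret for centralized regression is classical \cite{vovk,azoury}. Networks with externally supplied gates are studied in \cite{veness,fiat}. Delayed feedback multiplies regret \cite{weinberger}, and asynchronous agents are treated in \cite{cesa,hsieh}. In those settings all agents face the same parameters, so duplicated effort is easy to force. When concurrent updates have nearly disjoint supports, the known results say that asynchrony is harmless for first-order methods \cite{hogwild,duchi}. We know of no earlier lower bound for sleeping units beyond the centralized one. Memory lower bounds for regression and optimization \cite{sharan,dagan,blanchard,menart} concern a different resource. Here total memory is unlimited and only access to it is restricted.

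Locally decodable codes were defined by Katz and Trevisan \cite{katz}. Proposition~\ref{prop:code} combines ideas from matching vector codes \cite{efremenko,dgy}, codes that store derivatives \cite{ksy,dvirgopi}, and Behrend's use of spheres \cite{behrend}. The two-query code in proposition~\ref{prop:two} is a real form of a known protocol for the generalized addressing function \cite{bgkl,ambainis}, written with Frankl--Wilson polynomials \cite{frankl}. Its exponent is due to those papers.

The exponent $1-1/k$ in theorem~\ref{thm:deep} is that of the Katz--Trevisan bound. We extend it to arbitrary data-dependent schedules by conditioning on a random set of variables, a device from \cite{montanari,raghavendra}. Bounding Bayesian regret by information and then applying a minimax theorem follows \cite{russo,bubeck}.

\section{Warmup: Gated Layers}

Information is measured in nats. The letters $c$ and $C$ denote positive absolute constants, and $c_\epsilon$ and $C_\epsilon$ denote positive constants depending only on $\epsilon$. All may change from line to line. The map $\clip$ is projection onto $[-1,1]$.

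\subsection{Gated networks}

\begin{defn}[gated network, gated layer]
A \textbf{gated network} has $N$ units, and unit $j$ has a set $\cH_j$ of possible weights. An \textbf{example} is a pair $(S,f)$, where $S\subset[N]$ is a set of exactly $k$ active units and $f$ is a real function of $(\wt_j)_{j\in S}$.

The \textbf{gated layer} $(N,d,k)$ has $\cH_j=\bR^d$ and examples of the form
\[
f(\Wt)=\ip{\Wt}{\x}=\sum_{j\in S}\ip{\wt_j}{\x_j},
\qquad \|\x\|\le1,\qquad \x_j=0\text{ for }j\notin S .
\]
It has $P=Nd$ weights.
\end{defn}

For a deep rectifier network with its gates held fixed, $f$ is the sum over active paths of \cite{balduzzi}. If a single layer is trained, then $\x_j$ is the input to unit $j$ times the sensitivity of the output to that unit.

\subsection{Sleeping learners}

The next definition keeps one feature of the gated forecasters of \cite{balduzzi}, namely that inactive units do nothing.

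\begin{defn}[sleeping learner]
Each unit holds a state from an arbitrary set. There is also a \textbf{hub}, which is always awake and holds $s$ bits. On round $t=1,\dots,T$:
\begin{enumerate}
\item The environment reveals an example $(S_t,f_t)$.
\item The learner predicts $\hat y_t\in\bR$ as a function of $t$, the example, the hub, and the states of the units in $S_t$.
\item The environment reveals $y_t\in[-1,1]$.
\item Using the same information and $y_t$, the learner rewrites the hub and the states of the units in $S_t$.
\end{enumerate}
All functions are arbitrary. They may depend on the parameters of the problem and on a shared random seed.
\end{defn}

Backpropagation and \texttt{NProp} on a gated layer are sleeping learners with $s=0$. The sparse Oja-sketched Newton method of \cite{luo} with sketch size $m$ is a sleeping learner whose hub holds $O(m^2)$ machine words.

The \textbf{regret} against $\Wt$ is
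\[
\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(f_t(\Wt)-y_t)^2 .
\]
For a gated layer, let $\cR_s$ be the minimax expected regret of sleeping learners with an $s$-bit hub. The maximum is over fixed sequences and over $\|\Wt\|\le B$. Let $\cR_\infty$ be the same quantity for unrestricted learners, which see the whole past. For layers we assume throughout that $1\le B\le\sqrt T$, and we write
\[
z=B\sqrt T,\qquad \Phi(Q,z)=Q\ln\Big(1+\frac zQ\Big).
\]
The function $\Phi$ is increasing in both arguments and homogeneous of degree one. It satisfies
\begin{equation}\label{eq:phi}
(\ln 2)\min\{Q,z\}\le\Phi(Q,z)\le z .
\end{equation}

\begin{rem}[rectifiers]
Rectifiers can implement the gates of a layer. Let unit $j$ output $\max(0,\ip{\wt_j}{\x_j}+\beta_j)$, where $\beta_j=\pm(B+1)$ arrives through a frozen connection, and subtract $k(B+1)$ from the sum of the outputs. For $\|\Wt\|\le B$, the active units are exactly those with $\beta_j>0$.
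\end{rem}

\subsection{Two simple learners}

We use the Vovk--Azoury--Warmuth forecaster \cite{vovk,azoury}. Given $\lambda>0$, on at most $T$ rounds with inputs in the unit ball of $\bR^P$ and labels in $[-1,1]$, its regret against any $\Wt$ is at most $\lambda\|\Wt\|^2+P\ln(1+T/(\lambda P))$. Taking $\lambda=P/B^2$ gives
\begin{equation}\label{eq:vaw}
\cR_\infty\le P+2\Phi(P,z).
\end{equation}

\begin{prop}[upper bounds for a layer]\label{prop:upper}
$\cR_0\le\min\{4z,\ \Gamma(P+2\Phi(P,z))\}$.
\end{prop}

\begin{proof}
Let $h(u)=u^2$ for $|u|\le2$ and $h(u)=4|u|-4$ otherwise. This function is convex and $4$-Lipschitz, and $(\clip(p)-y)^2\le h(p-y)\le(p-y)^2$ for $|y|\le1$. Run unprojected gradient descent on $h(\ip{\Wt}{\x^t}-y_t)$ from $0$ with step $\eta=B/(4\sqrt T)$, and clip the predictions. Only active weights are read or changed. The standard bound \cite{zinkevich} gives regret at most $B^2/(2\eta)+8\eta T=4z$.

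For the second bound, let each unit run its own forecaster \eqref{eq:vaw}, over all $P$ weights, on the rounds when it is awake. Predict the mean of the $k$ active forecasts. By convexity, the regret is at most $1/k$ times the sum of the regrets of the $N$ forecasters.
\end{proof}

The second learner looks wasteful, since no unit ever tells another what it has seen. The next section develops the tools for showing that little can be saved.

\section{Gated Games and Local Codes}

\subsection{Local codes force regret}

\begin{defn}[local code]
A \textbf{local code} for a gated layer, with $D$ batches of $b$ symbols, $g$ copies and gain $\kappa\in(0,1]$, consists of
\begin{itemize}
\item orthonormal vectors $\bc_{i,e}\in\bR^P$, for $i\in[D]$ and $e\in[b]$;
\item for each $i$, pairwise disjoint sets of units $A_{i,1},\dots,A_{i,g}$;
\item examples $\x_{i,a,e}$, with active sets contained in $A_{i,a}$, such that
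\[
\ip{\bc_{i',e'}}{\x_{i,a,e}}=
\begin{cases}\kappa/\sqrt g&\text{if }(i',e')=(i,e)\\0&\text{otherwise.}\end{cases}
\]
\end{itemize}
Its \textbf{size} is the number of examples, $Q=Dbg$.
\end{defn}

The standard basis of $\bR^P$ gives the \emph{coordinate code}, with $Q=D=P$ and $b=g=\kappa=1$. Every code has $Db\le P$ and $g\le\Gamma$, so $Q\le\Gamma P$. Every code also has $bg\le P$. Indeed, the examples of one batch are linearly independent, as one sees by restricting a linear relation to $A_{i,a}$ and pairing it with $\bc_{i,e}$.

\begin{prop}[local code $\rightarrow$ regret]\label{prop:lower}
Suppose a layer has a local code of size $Q$ and gain $\kappa$, with $b\ge8s$. Then $\cR_s\ge c\,\Phi(Q,\kappa z)$. If $g=1$, the same bound holds for $\cR_\infty$, with no condition on $b$.
\end{prop}

\begin{proof}
Assume first that $\kappa z\ge bg$. If $Q>\kappa z$, keep only $\lfloor\kappa z/(bg)\rfloor$ batches. The new size lies in $(\kappa z/2,\kappa z]$, so by \eqref{eq:phi} this changes $\Phi(Q,\kappa z)$ by at most a constant factor. We may thus assume $Q\le\kappa z$. Note also that $\kappa z\le T$.

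\emph{The sequence.} Put
\[
n_0=\max\Big\{1,\Big\lfloor\frac{Q}{\kappa^2B^2}\Big\rfloor\Big\},\qquad
n_l=256^l\,n_0,\qquad \gamma_l=\frac1{4\sqrt{n_l}} .
\]
Let $L\ge1$ be the largest integer with $\sum_{l<L}256^l\le\kappa z/Q$. Then $L\ge c\ln(1+\kappa z/Q)$. Draw independent uniform signs $\sigma^l_{i,e}$ for $0\le l<L$, and set
\[
\mu^l_{i,e}=\sum_{l'\le l}\gamma_{l'}\sigma^{l'}_{i,e},
\qquad\text{so that}\quad |\mu^l_{i,e}|\le\frac4{15}.
\]
Loop over stages $l$, batches $i$, copies $a$ and symbols $e$, nested in that order with $l$ outermost. For each $(l,i,a,e)$, present $\x_{i,a,e}$ on $n_l$ consecutive rounds. Given the signs, the labels are independent, take values $\pm1$, and have mean $\mu^l_{i,e}$.

Since $Qn_0\le\max\{Q,\,TQ^2/(\kappa z)^2\}\le TQ/(\kappa z)$, this takes at most $T$ rounds. Fill the remaining rounds with $\x=0$ and $y=0$, which cannot decrease the regret.

\emph{The comparator.} Let
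\[
\Wt=\frac{\sqrt g}{\kappa}\sum_{i,e}\mu^{L-1}_{i,e}\,\bc_{i,e}.
\]
Because $n_0\ge Q/(2\kappa^2B^2)$, we have $\|\Wt\|\le\frac{16}{15}\gamma_0\sqrt Q/\kappa\le B$. During stage $l$, the output of $\Wt$ is within $\gamma_l/15$ of the mean of the label.

\emph{One block.} Fix the learner's seed and fix $(l,i,a)$. Call the corresponding $bn_l$ rounds a block. Let $\cF$ consist of all signs and labels used before batch $i$ of stage $l$ begins. The vector $\sigma=(\sigma^l_{i,e})_{e\in[b]}$ is independent of $\cF$. Let $M$ be the state of the hub at the start of the block, and let $Y$ be the labels of the block.

The sets $A_{i,1},\dots,A_{i,g}$ are disjoint. So when the block starts, no unit of $A_{i,a}$ has been awake since the batch began, and the states of these units are determined by $\cF$. Hence every prediction in the block is a function of $(\cF,M,Y)$.

A label for symbol $e$ has mean $\theta+\gamma_l\sigma_e$, where $\theta$ is determined by $\cF$ and $|\theta|\le\frac12$. Its Kullback--Leibler divergence from a $\pm1$ variable of mean $\theta$ is at most the $\chi^2$ divergence, which is $\gamma_l^2/(1-\theta^2)\le2\gamma_l^2$. Therefore
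\[
I(\sigma;M,Y\mid\cF)\le I(\sigma;Y\mid\cF)+H(M)\le2bn_l\gamma_l^2+s\ln2\le\frac b4 .
\]
If $g=1$, the block is the whole batch. The predictions of any learner are then functions of $(\cF,Y)$, and $M$ can be omitted.

The signs $\sigma_e$ are independent, so $\sum_eI(\sigma_e;M,Y\mid\cF)\le b/4$. Pinsker's inequality gives
\begin{equation}\label{eq:ignorance}
\sum_{e=1}^b\E\Big[\big(\E[\sigma_e\mid\cF,M,Y]\big)^2\Big]\le\frac b2 .
\end{equation}
The expected conditional variances of the $\sigma_e$ therefore sum to at least $b/2$. Writing $\mu_t$ for the mean of $y_t$ given the signs, we obtain
\[
\sum_{t\in\text{block}}\E(\hat y_t-\mu_t)^2\ge n_l\gamma_l^2\,\frac b2=\frac b{32},
\qquad
\sum_{t\in\text{block}}\E(\ip{\Wt}{\x^t}-\mu_t)^2\le\frac{bn_l\gamma_l^2}{225}=\frac b{3600}.
\]
The noise $y_t-\mu_t$ has mean zero given all signs and all earlier labels. So the expected regret on the block is the difference of these two sums, which is at least $b/33$. There are $LDg$ blocks, for a total of at least $LQ/33\ge c\,\Phi(Q,\kappa z)$. This holds for every seed. Hence some fixed sequence and comparator give the same bound in expectation over the seed.

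\emph{The remaining case.} Since $z\ge1$, the argument above applies to the coordinate code and gives $\cR_\infty\ge c\,\Phi(P,z)$. If $\kappa z<bg$, then $\Phi(Q,\kappa z)\le\kappa z\le\min\{P,z\}$, and the claim follows from \eqref{eq:phi}.
\end{proof}

\subsection{A code of nearly full size}

It remains to find a code with $Q$ close to $\Gamma P$ and $\kappa$ close to $1$. Units will be elements of an abelian group, symbols will be frequencies, and teams will be cosets. Summing over a coset cancels most of the unwanted frequencies. A low-degree polynomial, supplied as the input, cancels the rest.

\begin{prop}[a real code with constant-size teams]\label{prop:code}
Let $m\ge\tau\ge1$ be integers, and put
\[
r=2^\tau,\qquad q=2\tau r,\qquad k_0=3q^\tau,\qquad g=q^{m-\tau},\qquad d_0=4^m .
\]
The layer $(gk_0,d_0,k_0)$ has a local code with $g$ copies, $b=1$, $D\ge r^{m-2}/m$ and $\kappa=q^{-\tau/2}\,47^{-m}$.
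\end{prop}

\begin{proof}
\emph{Frequencies.} The squared norm takes at most $mr^2$ values on $\{0,\dots,r-1\}^m$. Choose a subset $V$ on which it is constant, with $|V|\ge r^{m-2}/m$. The batches are indexed by $V$.

Fix $v\in V$ and write it in binary as $v=\sum_{\nu=0}^{\tau-1}2^\nu v_\nu$, with $v_\nu\in\{0,1\}^m$. For $\zeta\in\bR^m$ define
\[
\lambda_\nu(\zeta)=\frac{\ip{v_\nu}{r\zeta-v}}q,
\qquad
p_v(\zeta)=\prod_{\nu=0}^{\tau-1}\ \prod_{l=1}^{\lfloor m/(2\tau)\rfloor}\Big(1-\frac{\lambda_\nu(\zeta)^2}{l^2}\Big).
\]
The polynomial $p_v$ has degree at most $m$, and $p_v(v/r)=1$.

Let $v'\in V$ be different from $v$. Then $|\lambda_\nu(v'/r)|\le mr/q=m/(2\tau)$ for all $\nu$. Since $v$ and $v'$ have equal norms,
\[
\sum_\nu2^\nu\lambda_\nu(v'/r)=\frac{\ip v{v'-v}}q=-\frac{\|v'-v\|^2}{2q}\ne0 .
\]
If all the numbers $\lambda_\nu(v'/r)$ are integers, one of them is therefore a nonzero integer that makes a factor of $p_v$ vanish. We have shown:
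\begin{equation}\label{eq:dichotomy}
\text{either}\quad \ip{v_\nu}{v'-v}\not\equiv0\pmod q\ \text{ for some }\nu,
\quad\text{or}\quad p_v(v'/r)=0 .
\end{equation}

\emph{Norms.} Let $\phi(v')$ list the values at $v'/r$ of the $\binom{2m}m\le d_0$ monomials of degree at most $m$, padded with zeros. Then $1\le\|\phi(v')\|\le2^m$. Let $\mathbf p_v$ be the coefficient vector of $p_v$, so that $\ip{\phi(v')}{\mathbf p_v}=p_v(v'/r)$.

The $\ell_1$ norm of the coefficients of a polynomial is submultiplicative, and for $\lambda_\nu$ it is at most $2mr/q=m/\tau$. Euler's product $\prod_{l\ge1}(1+u^2/l^2)=\sinh(\pi u)/(\pi u)\le e^{\pi u}$, with $u=m/\tau$, gives $\|\mathbf p_v\|\le e^{\pi m}$.

\emph{Teams.} Identify the $gk_0$ units with the group $G=\bZ_3\times\bZ_q^m$. For $j=(j_0,j')\in G$ put
\[
\theta_v(j)=2\pi\Big(\frac{j_0}3+\frac{\ip v{j'}}q\Big).
\]
Let $G_v$ be the subgroup generated by $(1,0)$ and the elements $(0,v_\nu)$. Then $3\le|G_v|\le k_0$, so $G_v$ has at least $g$ cosets. For a coset $A$, define vectors with components
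\[
(\bc_v)_j=\sqrt{\frac2{|G|}}\,\cos\theta_v(j)\,\frac{\phi(v)}{\|\phi(v)\|}\quad(j\in G),
\qquad
(\x_{v,A})_j=\sqrt{\frac2{|A|}}\,\cos\theta_v(j)\,\frac{\mathbf p_v}{\|\mathbf p_v\|}\quad(j\in A),
\]
and let $\x_{v,A}$ be zero outside $A$.

For any $v'\in V$, including $v$ itself,
\[
2\cos\theta_v\cos\theta_{v'}=\cos(\theta_v+\theta_{v'})+\cos(\theta_v-\theta_{v'}).
\]
The first term is the real part of a character that is nontrivial at $(1,0)$. It sums to zero over $A$ and over $G$. The second term equals $1$ when $v'=v$. When $v'\ne v$, it sums to zero over $G$, and it sums to zero over $A$ in the first case of \eqref{eq:dichotomy}.

Hence the $\bc_v$ are orthonormal and $\|\x_{v,A}\|=1$. For $v'\ne v$, both cases of \eqref{eq:dichotomy} give $\ip{\bc_{v'}}{\x_{v,A}}=0$. Finally,
\[
\ip{\bc_v}{\x_{v,A}}=\frac{\sqrt{|A|/|G|}}{\|\phi(v)\|\,\|\mathbf p_v\|}
\ge q^{-m/2}(2e^\pi)^{-m}\ge\frac\kappa{\sqrt g}.
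\]
Shrink $\x_{v,A}$ until the inner product equals $\kappa/\sqrt g$. Keep $g$ of the cosets and enlarge them to a partition of $G$ into active sets of size $k_0$, giving zero input to the added units.
\end{proof}

In these examples all active units receive multiples of one vector $\mathbf p_v$. This is the form of a mixture of linear experts with a common input.

\subsection{Two active units}

\begin{prop}[a real code with teams of two]\label{prop:two}
Let $m=7u$ with $u\ge1$ an integer. For some $d_0\le2^{0.592m}$, the layer $(2^m,d_0,2)$ has a local code with $g=2^{m-1}$, $b=1$, $D\ge2^{0.863m}/(m+1)$ and some gain $\kappa>0$.
\end{prop}

\begin{proof}
Index the units by $\bZ_2^m$ and the batches by the vectors $v\in\{0,1\}^m$ with $2u$ ones. Let $\phi(v)$ list the values at $v$ of the multilinear monomials of degree at most $u$. Let $\mathbf p_v$ be the coefficient vector of the multilinear polynomial that agrees on $\{0,1\}^m$ with $\prod_{l=0}^{u-1}(\ip v\zeta-2l)$. For each pair of units $A=\{j,j+v\}$, set
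\[
(\bc_v)_j=\frac{(-1)^{\ip vj}\phi(v)}{2^{m/2}\|\phi(v)\|}\quad(j\in\bZ_2^m),
\qquad
(\x_{v,A})_j=\frac{(-1)^{\ip vj}\,\mathbf p_v}{\sqrt2\,\|\mathbf p_v\|}\quad(j\in A).
\]
The $\bc_v$ are orthonormal. Let $v'\ne v$. If $\ip v{v'}$ is odd, the two terms of $\ip{\bc_{v'}}{\x_{v,A}}$ cancel. If it is even, it lies in $\{0,2,\dots,2u-2\}$, so $\ip{\phi(v')}{\mathbf p_v}=0$. For $v'=v$ the inner product is positive, and we shrink the examples to make these values equal.

The binary entropy function, in bits, is below $0.592$ at $1/7$ and above $0.863$ at $2/7$. The standard entropy estimates for $d_0=\sum_{i\le u}\binom mi$ and $D=\binom m{2u}$ finish the proof.
\end{proof}

\subsection{Tiling a larger layer}

\begin{lem}[tiling]\label{lem:tile}
Suppose the layer $(gk_0,d_0,k_0)$ has a local code with $D$ batches of one symbol, $g$ copies and gain $\kappa$. Let $k\ge k_0$, $N\ge gk$ and $kd\ge2k_0d_0$. Then the layer $(N,d,k)$ has a local code with the same $D$, $g$ and $\kappa$, and with
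\[
b\ge\frac P{8k_0d_0g}.
\]
\end{lem}

\begin{proof}
Let $h=\lfloor k/k_0\rfloor\ge k/(2k_0)$. Choose $\lfloor N/(gk)\rfloor$ disjoint tiles of $gk$ units. In each tile, represent each of the $gk_0$ original units by a cluster of $h$ units. Divide the remaining units of the tile into $g$ equal spare sets.

A cluster has $hd\ge d_0$ weights. So each tile holds $\lfloor hd/d_0\rfloor$ replicas of the original code on disjoint coordinates. Let batch $i$ consist of symbol $i$ of every replica in every tile. The active set of an example in copy $a$ consists of its $k_0$ clusters and the $a$-th spare set of its tile, which is $k$ units in all. Let $A_{i,a}$ be the union of these sets over the tiles. For fixed $i$ the sets $A_{i,a}$ are disjoint, and
\[
b=\Big\lfloor\frac{hd}{d_0}\Big\rfloor\Big\lfloor\frac N{gk}\Big\rfloor\ge\frac{kd}{4k_0d_0}\cdot\frac N{2gk}.\qedhere
\]
\end{proof}

\section{The Price of Sleep}

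\subsection{The minimax regret of a gated layer}

\begin{thm}[sleep multiplies the dimension by $N/k$]\label{thm:main}
On every gated layer,
\[
c\,\Phi(P,z)\le\cR_\infty\le C\,\Phi(P,z).
\]
For each $\epsilon\in(0,1)$ there is a constant $k_\epsilon$ with the following property. If $k\ge k_\epsilon$, $kd\ge\Gamma^\epsilon$ and $s\le kd$, then
\begin{equation}\label{eq:main}
c_\epsilon\,\Gamma^{-\epsilon}\,\Phi(\Gamma P,z)\ \le\ \cR_s\ \le\ C\ln(e\Gamma)\,\Phi(\Gamma P,z).
\end{equation}
If instead $kd<s\le P$, the lower bound holds with $P/s$ in place of $\Gamma$.
\end{thm}

\begin{proof}
The lower bound on $\cR_\infty$ is proposition~\ref{prop:lower} for the coordinate code. The upper bound follows from \eqref{eq:phi}, using $\cR_\infty\le4z$ when $z\le P$ and \eqref{eq:vaw} otherwise.

For the upper bound in \eqref{eq:main} we use proposition~\ref{prop:upper}. If $z\le\Gamma P$, then $4z\le C\,\Phi(\Gamma P,z)$. Otherwise $\ln(1+z/(\Gamma P))\ge\ln2$, and
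\[
\Gamma(P+2\Phi(P,z))\le\Gamma P\Big(1+2\ln\Gamma+2\ln\Big(1+\frac z{\Gamma P}\Big)\Big)
\le C\ln(e\Gamma)\,\Phi(\Gamma P,z).
\]

For the lower bounds put $\Gamma_s=P/\max\{kd,s\}$, so that $1\le\Gamma_s\le\Gamma$. We claim that the layer has a local code with
\begin{equation}\label{eq:good}
Q\ge c_\epsilon\Gamma_s^{1-\epsilon}P,\qquad
\kappa\ge c_\epsilon\Gamma_s^{-\epsilon},\qquad
\text{and either }g=1\text{ or }b\ge8s .
\end{equation}
Given the claim, proposition~\ref{prop:lower} and the homogeneity of $\Phi$ yield $\cR_s\ge c_\epsilon\Gamma_s^{-\epsilon}\Phi(\Gamma_sP,z)$, as required.

Use the notation of proposition~\ref{prop:code}. Choose $\tau$ so large that $64\tau\le q^\epsilon$, and let $k_\epsilon=4k_0^2$. If $\Gamma_s<64k_0(4q)^\tau$, then $\Gamma_s\le C_\epsilon$ and the coordinate code satisfies \eqref{eq:good}. Otherwise let $m\ge\tau$ be the largest integer with $64k_0(4q)^m\le\Gamma_s$. Then
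\[
(4q)^m\ge c_\epsilon\Gamma_s,\qquad(64\tau)^m\le q^{\epsilon m}\le\Gamma_s^\epsilon .
\]

We check the hypotheses of lemma~\ref{lem:tile}. First, $g\le\Gamma_s\le N/k$. Second, $d_0=4^m\le\Gamma_s^{\epsilon/3}\le(kd)^{1/3}$ and $(kd)^{2/3}\ge2k_0$, so $kd\ge2k_0d_0$. Tiling the code of proposition~\ref{prop:code} therefore gives
\[
b\ge\frac P{8k_0(4q)^m}\ge\frac{8P}{\Gamma_s}\ge8s .
\]
Using $m\le2^m$ and $r/8=4q/(64\tau)$, its size satisfies
\[
Q=Dbg\ge\frac{P\,r^{m-2}}{8k_0\,m\,4^m}\ge\frac P{8k_0r^2}\Big(\frac{4q}{64\tau}\Big)^m\ge c_\epsilon\Gamma_s^{1-\epsilon}P .
\]
Its gain is $q^{-\tau/2}47^{-m}\ge c_\epsilon\Gamma_s^{-\epsilon}$. This proves \eqref{eq:good}.
\end{proof}

The proof gives $k_\epsilon=\exp(O(\epsilon^{-2}\ln^2(2/\epsilon)))$. The case $d=1$ is online linear regression with $k$-sparse features, for any $k$ that is at least a small power of the dimension.

To read the theorem, take $B=1$ and ignore factors $\Gamma^{O(\epsilon)}$. An unrestricted second-order method overtakes backpropagation after about $P^2$ rounds. No sleeping method does so before $\Gamma^2P^2$ rounds. After that, the regret multiplied by the number $kd$ of awake weights grows like $P^2\ln T$, whatever the sparsity.

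\subsection{A local-to-global guarantee for deep networks}

We now drop linearity and convexity. Besides squared loss, we consider gated games with an \emph{arbitrary common loss}. In this version the learner plays weights for the units in $S_t$. It then observes a function $\ell_t:\prod_{j\in S_t}\cH_j\to[0,1]$ and pays its value at the weights played. Regret is again measured against fixed joint weights.

\begin{thm}[local-to-global guarantee]\label{thm:deep}
Consider any gated network with finite sets $\cH_j$, and let $E=\sum_j\ln|\cH_j|$.
\begin{enumerate}[(a)]
\item For squared loss, a deterministic sleeping learner with no hub has regret at most $4\,\Gamma^{1-1/k}E$.
\item For arbitrary common losses, a randomized sleeping learner with no hub has expected regret at most $\sqrt{\Gamma^{1-1/k}E\,T}$.
\end{enumerate}
Both bounds hold on every sequence and against every $\Wt\in\prod_j\cH_j$.
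\end{thm}

In both learners the units record everything they are told. Let $Y_t$ be the feedback on round $t$, which is $y_t$ or $\ell_t$. Let $K_j^0$ be empty. The \textbf{view} $V_t$ consists of $t$, the current example, and the records $(K_j^{t-1})_{j\in S_t}$. In (b), the example is just $S_t$. Set $K_j^t=(V_t,Y_t)$ for $j\in S_t$, and $K_j^t=K_j^{t-1}$ otherwise. Any rule that maps views to decisions defines a sleeping learner.

The proof rests on a bound for how much the teams can learn in total, counting repetitions. Note that the active sets may be correlated with the unknown weights.

\begin{lem}[information counted with repetition]\label{lem:info}
Let the sequence of examples and feedback, together with variables $U_1,\dots,U_N$, have any finitely supported joint distribution. Then
\[
\sum_{t=1}^TI(U_{S_t};Y_t\mid V_t)\le2\,\Gamma^{1-1/k}\sum_{j=1}^NH(U_j).
\]
\end{lem}

\begin{proof}
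For random variables $Z$ and $Z'$, let $\iota_t(Z\mid Z')$ denote $I(Z;Y_t\mid Z',V_t=v)$ evaluated at $v=V_t$. We write $\iota_t(Z)$ when there is no $Z'$.

Fix a unit $j$. Put $J^t_j=V_t$ if $j\in S_t$, and $J^t_j=K^{t-1}_j$ otherwise. Because views carry time stamps, $J_j^t$ determines whether $j\in S_t$, and each term of the sequence $K^0_j,J^1_j,K^1_j,J^2_j,\dots$ determines the term before it. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_t\E\big[\mathbf 1\{j\in S_t\}\,\iota_t(Z\mid Z')\big]
=\sum_tI(Z;K_j^t\mid J_j^t,Z')\le I(Z;K_j^T\mid Z')\le H(Z).
\end{equation}

Now fix a view, with active set $S_t=\{j_1,\dots,j_k\}$. For every set of units $R$, the chain rule gives
\[
\iota_t(U_{S_t})\le\iota_t(U_R)+\sum_{l=1}^k\iota_t\big(U_{j_l}\mid U_{R\cup\{j_1,\dots,j_{l-1}\}}\big).
\]
Average over a set $R$ that contains each unit independently with probability $p$, and denote this average by $\E_R$. For a fixed set $F$, the law of $R\cup F$ is the law of $R$ conditioned on $F\subset R$. Hence $\E_R\,\psi(R\cup F)\le p^{-|F|}\,\E_R\,\psi(R)$ for every nonnegative function $\psi$. Since $|S_t|=k$, it follows that
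\[
\iota_t(U_{S_t})\le\sum_{j=1}^N\mathbf 1\{j\in S_t\}\ \E_R\Big[\frac1k\,\iota_t(U_R)+p^{1-k}\,\iota_t(U_j\mid U_R)\Big].
\]
Take expectations, sum over $t$, and apply \eqref{eq:chain} for each fixed $j$ and $R$. The result is
\[
\sum_tI(U_{S_t};Y_t\mid V_t)\le\Gamma\,\E_RH(U_R)+p^{1-k}\sum_jH(U_j)
\le(\Gamma p+p^{1-k})\sum_jH(U_j).
\]
Choose $p=\Gamma^{-1/k}$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:deep}]
First suppose that the sequence and the comparator $U$ are drawn from a known, finitely supported prior. Write $I_t=I(U_{S_t};Y_t\mid V_t)$. Lemma~\ref{lem:info} gives $\sum_tI_t\le2\Gamma^{1-1/k}E$.

For (a), predict $\hat y_t=\E[y_t\mid V_t]$. The output $f_t(U)$ is a function of $(V_t,U_{S_t})$, so its expected loss is at least that of $\E[y_t\mid V_t,U_{S_t}]$. The expected regret on round $t$ is thus at most
\[
\E\big(\E[y_t\mid V_t,U_{S_t}]-\E[y_t\mid V_t]\big)^2\le2I_t ,
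\]
by Pinsker's inequality and $|y_t|\le1$. Summing over $t$ gives the bound in (a).

For (b), play an independent sample from the law of $U_{S_t}$ given $V_t$. Given $V_t$, the expected regret is at most the total variation distance between the joint law of $(U_{S_t},\ell_t)$ and the product of its marginals. By the inequalities of Pinsker and Jensen, the expected regret on round $t$ is at most $\sqrt{I_t/2}$. The Cauchy--Schwarz inequality gives the bound in (b).

It remains to remove the prior. A strategy assigns to each possible view a point of $[-1,1]$ in (a), or a distribution on the weights of the active units in (b). The set of strategies is convex, and it is compact in the product topology. Views do not depend on the learner's decisions. So for each pair $\omega$ of a sequence and a comparator, the expected regret is a continuous convex function of the strategy.

Given finitely many pairs $\omega$, we have shown that every prior on them admits a strategy that meets the stated bound on average. By the minimax theorem for continuous convex--concave functions on compact convex sets \cite{sion}, a single strategy meets the bound for all of these pairs. Thus the closed sets of strategies that meet the bound for a given $\omega$ have the finite intersection property. By compactness, one strategy lies in all of them.
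\end{proof}

\subsection{Logarithmic regret}

\begin{cor}[the coefficient of $\ln T$]\label{cor:price}
\leavevmode
\begin{enumerate}[(a)]
\item Consider a gated network of any depth in which each $\cH_j$ is a ball of radius $B$ in $\bR^d$. Suppose $|f_t(\Wt)-f_t(\Wt')|\le\Lambda\max_j\|\wt_j-\wt_j'\|$ for all examples. Then a sleeping learner with no hub has regret at most
\[
4+4\,\Gamma^{1-1/k}P\ln(1+2B\Lambda T).
\]
\item On a gated layer with $B=1$, for all sufficiently large $T$,
\begin{align*}
\cR_0/\cR_\infty&\le C\,\Gamma^{1-1/k}&&\text{for all }k\text{ and }d,\\
\cR_0/\cR_\infty&\ge c_\epsilon\,\Gamma^{1-\epsilon}&&\text{if }k\ge k_\epsilon\text{ and }kd\ge\Gamma^\epsilon,\\
\cR_0/\cR_\infty&\ge c\,\Gamma^{0.27}&&\text{if }k\ge2\text{ and }kd\ge4\Gamma^{0.6}.
\end{align*}
\end{enumerate}
\end{cor}

\begin{proof}
Each ball has a $1/(\Lambda T)$-net with at most $(1+2B\Lambda T)^d$ points. Clipping the comparator's output does not increase its loss. Moving its weights to the nets then costs at most $4/T$ per round. Theorem~\ref{thm:deep}(a), applied to the clipped outputs on the nets, proves (a).

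For (b), note that $\Phi(Q,\kappa\sqrt T)\sim\frac12Q\ln T$ as $T\to\infty$, for fixed $Q$ and $\kappa$. The first line follows from (a) with $\Lambda=\sqrt k$ and the lower bound on $\cR_\infty$. The second follows from theorem~\ref{thm:main}.

The third line is trivial if $\Gamma<2^7$. Otherwise let $m$ be the largest multiple of $7$ with $2^m\le\Gamma$. Lemma~\ref{lem:tile} applies to the code of proposition~\ref{prop:two} and gives $Q\ge PD/(16d_0)\ge cP\,\Gamma^{0.27}$. Now apply proposition~\ref{prop:lower} with $s=0$.
\end{proof}

Sleep is therefore free when one unit is awake at a time. With two sufficiently large units awake, its price is already between $N^{0.27}$ and $N^{1/2}$, up to constants. In particular, no modification of \texttt{NProp} that leaves inactive units alone can have network regret comparable to the sum $O(Nd\ln T)$ of its unit-wise bounds.

\subsection{General losses}

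The price does not depend on the curvature of the loss.

\begin{cor}[lower bound for common-loss games]\label{cor:general}
Let $k\ge k_\epsilon$, $kd\ge\Gamma^\epsilon$, $s\le kd$ and $T\ge\Gamma P$. There are finite sets $\cH_j$ with $E\le C_\epsilon P\ln(2P)$ such that every sleeping learner, on some sequence of common losses, has expected regret at least $c_\epsilon\sqrt{\Gamma^{1-\epsilon}P\,T}$.
\end{cor}

\begin{proof}
Take a code satisfying \eqref{eq:good}, and recall that $Q\le\Gamma P\le T$. Run a single stage of the sequence in proposition~\ref{prop:lower}, with $n=\lfloor T/Q\rfloor$ repetitions and $\gamma=1/(4\sqrt n)$. Use the losses
\[
\ell_t(\Wt)=\tfrac12\big(1-y_t\clip\ip{\Wt}{\x^t}\big),
\]
and zero losses on any remaining rounds.

The vector $(\sqrt g/\kappa)\sum_{i,e}\sigma_{i,e}\bc_{i,e}$ outputs $\sigma_{i,e}$ on $\x_{i,a,e}$. Its norm is $\sqrt Q/\kappa\le C_\epsilon P^2$. Round its coordinates to multiples of $1/(100\sqrt P)$, which changes each output by at most $0.01$. Let $\cH_j$ be the resulting bounded grid in $\bR^d$. Then $E\le C_\epsilon P\ln(2P)$.

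Let $\hat y_t$ be the clipped output of the weights that the learner plays. As before, it is a function of $(\cF,M,Y)$, and \eqref{eq:ignorance} holds. So the average of $\E[\sigma_{i,e}\hat y_t]$ over a block is at most $1/\sqrt2$. The expected regret against the rounded vector is at least
\[
Qn\cdot\frac\gamma2\Big(0.99-\frac1{\sqrt2}\Big)\ge c\sqrt{QT}.\qedhere
\]
\end{proof}

Centralized exponential weights has regret $O(\sqrt{ET})$ in this game. Up to a logarithm, sleep thus multiplies the number of rounds needed to reach a small average regret by $\Gamma^{1-\epsilon}$.

\section{Conclusion}

Gated games separate a network into units that learn only while they are awake. On a layer, the usual first-order guarantee survives this separation. Optimal guarantees do not: in the worst case, nearly the whole factor $N/k$ saved on each round returns as regret. Giving the units more memory, or letting awake units exchange all they know, does not remove this cost.

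Three problems remain open. The first is the exact exponent for fixed $k$. For $k=2$, our bounds $0.27$ and $1/2$ mirror the gap for the addressing function in \cite{bgkl}. The second is to attain theorem~\ref{thm:deep} efficiently on a layer. The third is to find conditions on the gates, such as stationarity, under which the price disappears.

\end{document}
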